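\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\begin{document}

\title[Eliminating inverse moments from adiabatic optimization]{Eliminating inverse moments from adiabatic quantum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Every cost function $f:\{0,1\}^n\to\{0,\ldots,m\}$ is shown to be minimized by a fixed list of adiabatic interpolations, using extra qubits, in total time $2^{n/2}\poly(n,m)$. The standard interpolation reaches this time only when the first inverse moment of the costs is known to exponential precision. A driver with Poisson statistics cancels this moment. For local costs the Hamiltonian can be made local. For real black-box costs with a unique minimizer, separated from the other values by a constant and with value known to within $\delta$, the optimal time of algorithms that follow a nondegenerate ground state is $2^{n/2}+\delta\,2^n$ up to polynomial factors. Without the adiabatic condition $2^{n/2}\poly(n)$ suffices.
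\end{abstract}

\maketitle

\section{Introduction}

The running time of adiabatic optimization with a projector driver is governed by inverse moments. Let $N=2^n$, let $f$ be a function on $\{0,1\}^n$ with $d$ minimizers, and put $h_f=\sum_x f(x)\kb{x}{x}$. If $v$ is the uniform superposition, the algorithm follows the ground state of $-(1-s)\kb{v}{v}+s\,h_f$ from $s=0$ to $s=1$. The relevant quantities are
\begin{equation}
A_r=\frac1N\sum_{x:\,f(x)>\min f}\frac{1}{(f(x)-\min f)^r}.
\label{eq:Ar}
\end{equation}
The ground state has one avoided crossing. It lies near $s=A_1/(1+A_1)$ and its width is of order $(1+A_1)^{-2}\sqrt{A_2d/N}$, see~\cite{ZH,Braida}. This application motivated the expansions of \v Znidari\v c~\cite{Z} for inverse moments of binomial and Poisson distributions. A fixed number of terms in such an expansion gives the size of the gap. To reach the Grover time $\sqrt{N/d}$, however, one must slow down inside the crossing, and this requires $A_1$ to exponential precision for the instance at hand.

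We are going to show that the inverse moments are not needed. With a suitable driver on extra qubits the crossing is pinned at $s=1/2$, whatever the distribution of the costs. As a result, any $f$ with values in $\{0,\ldots,m\}$ can be minimized in time $\sqrt{N/d}\,\poly(n,m)$ by an adiabatic device and a classical computer. The cost enters the Hamiltonian only linearly, through copies of $h_f$. For 3-SAT the Hamiltonian can be taken 4-local. We will also show that one spectral quantity cannot be dispensed with, namely $\min f$. Suppose a real black-box cost has a unique, well separated minimum whose value is known only to within $\delta$. Then the optimal time of algorithms that rely on following a nondegenerate ground state is $\sqrt N+\delta N$ up to polynomial factors, for arbitrary drivers of polynomial norm and polynomially many copies of $h_f$. For constant $\delta$ such algorithms are quadratically slower than unrestricted evolution with the same Hamiltonians.

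The mechanism is a difference between binomial and Poisson distributions. Take $K$ registers, each of which is empty or holds a string, and let a weak driver fill and empty them. Virtual visits to non-optimal strings lower the energy by an amount proportional to $A_1$. If the registers are independent, the number of visitors is binomial. When a minimizer settles in one register only $K-1$ trials remain, the shift changes, and the crossing depends on $A_1$. If the number of visitors is Poisson, then one more particle does not change the law of the others. The shift is the same before and after a minimizer is found, and it cancels. The same difference can be seen in~\cite{Z}, where the binomial expansion contains central moments for one trial fewer while the Poisson expansion keeps its parameter.

Let us recall what was known. Adiabatic optimization was proposed by Farhi {\em et al.}~\cite{FGGS}. For two-valued costs the time $\sqrt N$ was reached by van Dam, Mosca and Vazirani~\cite{DMV} and by Roland and Cerf~\cite{RC}. Circuits reach it for every cost~\cite{DH}, but the general conversion of circuits into adiabatic paths~\cite{Aharonov} has an overhead that erases a quadratic speedup. \v Znidari\v c and Horvat~\cite{ZH} computed the gap for 3-SAT with the projector driver, and Farhi {\em et al.}~\cite{FGGN} showed that this driver needs time of order $\sqrt{N/d}$. Jarret, Lackey, Liu and Wan~\cite{JLLW} located the crossing by repeated measurements. They obtained time $N^{2/3}$ up to logarithms for a well separated unique minimum of known value, which to our knowledge is the best earlier bound for a ground state algorithm that is not given $A_1$. Slutskii {\em et al.}~\cite{Slutskii} showed that the schedule of~\cite{RC} fails when the energies are slightly misspecified. Villanueva, Najafi and Kappen~\cite{VNK} identified the dependence on $A_1$ as an obstacle to any speedup, and conjectured that it persists for other instance-independent drivers on the $n$ qubits. Braida {\em et al.}~\cite{Braida} proved the Grover time when $A_1$ is supplied, and showed that approximating $A_1$ is NP-hard. They asked whether a purely adiabatic algorithm, possibly with extra qubits, can reach this time without a digital quantum computer and without first solving a hard problem. Local versions of adiabatic search were studied by Hen~\cite{Hen} and recently by Braida, Cunningham and Roland~\cite{BCR}, who replace the projector by an $\mathcal O(\log n)$-local gadget. Coherent states of bosons were used for non-adiabatic search by Wang {\em et al.}~\cite{Wang}.

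Our results answer the question of~\cite{Braida} affirmatively for polynomially bounded integer costs, a class that contains the Ising models considered there. For real black-box costs they answer it negatively, in the model of section~\ref{sec:real}. As in~\cite{RC}, the evolution is assumed noiseless and the couplings exact. In section~\ref{sec:gap} we define the driver and bound the gap. Section~\ref{sec:time} gives the running time, and section~\ref{sec:local} makes the Hamiltonian local. The lower bound is proved in section~\ref{sec:real}. Throughout, $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

\section{Spectral Gap for Poisson Driver}
\label{sec:gap}

It will be useful not to assume that the cost Hamiltonian is diagonal. Let $h$ be a Hermitian operator on a finite dimensional space $\cH$, and let $v\in\cH$ be a unit vector. Fix
\begin{equation}
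g=10^{-3},\qquad 0<\eta\le g,\qquad K=\min\{l:\ l!\ge1/\eta\}.
\end{equation}
In particular $2\le K\le 2+\log_2(1/\eta)$. We make the following assumption.

\medskip
\noindent (A) {\em The lowest eigenvalue $E$ of $h$, which may be degenerate, lies in $[0,\eta]$, and all other eigenvalues are at least $1$. The projection of $v$ on the lowest eigenspace is $\sqrt p\,w$, where $\|w\|=1$ and $0<p\le\eta^2$.}
\medskip

Let $\cH_+$ be the orthogonal complement of the lowest eigenspace and let $h_+$ be the restriction of $h$ to it. Put $u=v-\sqrt p\,w\in\cH_+$ and $A_r=\langle u,h_+^{-r}u\rangle\le1$. For $h=h_f-\min f$ and uniform $v$ this agrees with (\ref{eq:Ar}), and $p=d/N$.

Each of $K$ registers has the state space $\cR=\mathbb C|\emptyset\rangle\oplus\cH$, where $\emptyset$ means empty. Set $h|\emptyset\rangle=0$ and let $\hat h$ be the sum of the copies of $h$ on the $K$ registers. Let $M$ count the nonempty registers, which we call particles. The state with $M=0$ is the vacuum. Define
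\begin{equation}
a^\dagger(v)=\sum_{j=1}^K\kb{v}{\emptyset}_j\,\frac1{\sqrt{K-M}},\qquad X=\frac{a^\dagger(v)+a(v)}{2\sqrt K},
\label{eq:X}
\end{equation}
where $a^\dagger(v)=0$ on $M=K$ and $a(v)$ is the adjoint. The factor $(K-M)^{-1/2}$ undoes the square root of Holstein and Primakoff~\cite{HP}, and it is what turns binomial statistics into Poisson statistics. With $Z=\mathbf 1_{M=0}-\mathbf 1_{M=1}$ and $\Pi=\mathbf 1_{M\ge2}$, our path is
\begin{equation}
\begin{gathered}
H(s)=(1-s)H_{\rm in}+sH_{\rm fin},\\
H_{\rm in}=-gX-\tfrac14Z+\eta\Pi,\qquad H_{\rm fin}=\hat h+\tfrac14Z+\eta\Pi .
\end{gathered}
\label{eq:H}
\end{equation}
Only $\hat h$ depends on $h$. We need two auxiliary Lemmas. For a space $\mathcal K$, write $\cF_L(\mathcal K)=\bigoplus_{l=0}^L\Sym^l\mathcal K$ for the space of at most $L$ bosons.

\begin{lemma}
\label{lem:fock}
The permutation symmetric part of $\cR^{\otimes K}$ can be identified with $\cF_K(\cH)$ so that $a^\dagger(v)$ becomes the bosonic creation operator, truncated at $K$ particles. Under {\rm (A)} the subspace
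\begin{equation}
\cF=\cF_K(\mathbb Cw\oplus\cH_+)
\end{equation}
is invariant under $H(s)$, we have $\|X\|\le1$ on it, and it contains a ground state of $H(s)$ on the whole of $\cR^{\otimes K}$.
\end{lemma}

\begin{proof}
Identify $\xi\in\Sym^l\cH$ with $\binom Kl^{-1/2}\sum_{|S|=l}\xi_S$, where $\xi_S$ has $\xi$ in the registers $S$ and the other registers empty. Since $\binom K{l+1}/\binom Kl=(K-l)/(l+1)$, definition (\ref{eq:X}) gives $a^\dagger(v)\xi=\sqrt{l+1}\,\Sym(v\otimes\xi)$ for $l<K$. This proves the first claim and the bound on $X$. Invariance holds because $\mathbb Cw\oplus\cH_+$ contains $v$ and is invariant under $h$.

Choose an orthonormal eigenbasis of $h$ that contains $w$ and in which $v$ has nonnegative coordinates. Call the basis vectors of energy $E$ other than $w$ idle. They are orthogonal to $v$, so $H(s)$ does not change which registers hold which idle vectors. Each resulting block is unitarily equivalent to a compression of the block with no idle vectors, obtained by freezing those registers at $w$. Hence the lowest eigenvalue is attained in the latter block. Its off-diagonal entries are nonpositive, so it has a nonnegative ground state. The symmetrization of this state is a nonzero ground state in $\cF$.
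\end{proof}

The second Lemma says that the energy shift is almost independent of the number $L$ of available registers.

\begin{lemma}
\label{lem:poisson}
For $s,\gamma>0$ let $B_L=s\hat h_+-\gamma(a^\dagger(u)+a(u))$ act on $\cF_L(\cH_+)$, and put
\begin{equation}
\beta=-\gamma^2A_1/s,\qquad \mu=\gamma^2A_2/s^2 .
\label{eq:beta}
\end{equation}
Then $B_L\ge\beta$. There is a unit vector $\xi_L$ in which the number of particles is distributed as a Poisson variable $Y$ of mean $\mu$ conditioned on $Y\le L$, and
\begin{equation}
\langle\xi_L,B_L\xi_L\rangle-\beta=|\beta|\,\mathbb P(Y=L\mid Y\le L)\le|\beta|\frac{\mu^L}{L!}.
\label{eq:erlang}
\end{equation}
\end{lemma}

\begin{proof}
Let $a_i$ be the annihilation operators of an eigenbasis of $h_+$ with eigenvalues $E_i$, and let $z=(\gamma/s)h_+^{-1}u$ have coordinates $z_i$. Then $\|z\|^2=\mu$ and $\sum_isE_i|z_i|^2=|\beta|$. Completing the square gives
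\begin{equation}
\langle\xi,(B_L-\beta)\xi\rangle=\sum_isE_i\|(a_i-z_i)\xi\|^2\ge0,\qquad \xi\in\cF_L(\cH_+).
\end{equation}
For the truncated coherent state $\xi=\sum_{l\le L}z^{\otimes l}/\sqrt{l!}$ we have $(a_i-z_i)\xi=-z_iz^{\otimes L}/\sqrt{L!}$, so the sum equals $|\beta|\mu^L/L!$. Dividing by $\|\xi\|^2=\sum_{l\le L}\mu^l/l!$ gives (\ref{eq:erlang}).
\end{proof}

We can now bound the gap. Let $\Delta(s)$ be the difference between the two lowest eigenvalues of $H(s)$ on $\cF$, counted with multiplicity.

\begin{theorem}
\label{th:gap}
Under {\rm (A)} there is a point $s^*$ with $|s^*-\frac12|\le\eta$ such that
\begin{equation}
\Delta(s)\ge\frac1{10}\left(|s-s^*|+g\sqrt{\frac pK}\right),\qquad 0\le s\le1.
\label{eq:gap}
\end{equation}
The ground state of $H(1)$ in $\cF$ is a single particle in the state $w$.
\end{theorem}

\begin{proof}
With $\lambda=(2s-1)/4$ we have $H(s)=s\hat h+\lambda Z+\eta\Pi-(1-s)gX$.

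{\em Away from the middle.} Let $|s-\frac12|\ge8g$, that is $|\lambda|\ge4g$. Omit the term with $X$. The vacuum then has energy $\lambda$, a single particle in $w$ has energy $sE-\lambda$, and all other eigenvalues on $\cF$ are positive. This proves the last claim of the Theorem and gives a gap of at least $|\lambda|-g$. Restoring $X$ moves each eigenvalue by at most $g$, so
\[
\Delta(s)\ge|\lambda|-3g\ge\tfrac18|s-\tfrac12|.
\]
For any $s^*$ within $\eta$ of $\frac12$ the bracket in (\ref{eq:gap}) is at most $|s-\frac12|+2g\le\frac54|s-\frac12|$, and (\ref{eq:gap}) follows. From now on $|s-\frac12|\le8g$.

{\em Splitting into sectors.} Put $\gamma=(1-s)g/(2\sqrt K)$ and $\tau=\gamma\sqrt p$. The functions $\beta(s)$ and $\mu(s)$ of (\ref{eq:beta}) then satisfy $|\beta|\le g^2/K$, $|\beta'|\le g^2$ and $\mu\le g^2$. Write
\begin{equation}
H(s)=\beta+G+V,\qquad V=-\tau\bigl(a^\dagger(w)+a(w)\bigr).
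\end{equation}
The operator $G$ conserves the number $j$ of particles in $w$. The sector with a given $j$ is a copy of $\cF_{K-j}(\cH_+)$, and $G$ acts on it as
\begin{equation}
G_j=jsE+(B_{K-j}-\beta)+\lambda Z+\eta\Pi ,
\label{eq:Gj}
\end{equation}
where $Z$ and $\Pi$ refer to the total number of particles. For $j\ge2$ we have $Z=0$ and $\Pi=1$, so Lemma~\ref{lem:poisson} gives $G_j\ge\eta$.

Let $j\in\{0,1\}$. Then $G_j+\beta$ differs from $s\hat h_+$ by at most $6g$ in norm. Hence $G_j$ has a simple lowest eigenvalue $e_j(s)$, and its other eigenvalues are at least $s-6g>\eta$. The unit ground state $\Omega_j$ satisfies $\langle\hat h_+\rangle\le12g/s\le25g$. It therefore has weight at least $1-25g$ on the vacuum of $\cF_{K-j}(\cH_+)$, where $Z=(-1)^j$.

{\em Position of the crossing.} The derivative $e_j'$ is the expectation in $\Omega_j$ of
\[
G_j'=jE+\hat h_++\frac{g}{2\sqrt K}\bigl(a^\dagger(u)+a(u)\bigr)-\beta'+\frac Z2 .
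\]
Using $Z\ge-1$ for $j=0$ and $Z\le0$ for $j=1$, we get
\begin{equation}
\begin{aligned}
e_0'&\ge-g-g^2+\tfrac12(1-50g)\ge0.45,\\
e_1'&\le27g+g^2-\tfrac12(1-25g)\le-0.45 .
\end{aligned}
\label{eq:slopes}
\end{equation}
At $s=\frac12$ we have $\lambda=0$, so $G_j\ge0$. In the trial state $\xi_{K-j}$ the expectation of $\Pi$ is at most $\mathbb P(Y\ge1)\le\mu$. Lemma~\ref{lem:poisson} and $K!\ge1/\eta$ give
\begin{equation}
0\le e_j(\tfrac12)\le\frac\eta2+\frac{g^2}{K!}+\eta g^2\le0.51\eta,\qquad j=0,1.
\label{eq:middle}
\end{equation}
This is the cancellation of $A_1$. By (\ref{eq:slopes}) and (\ref{eq:middle}), $e_0$ and $e_1$ meet at a unique point $s^*$, and $|s^*-\frac12|\le0.51\eta/0.9<\eta$. Their common value lies between $e_0(\frac12)$ and $e_1(\frac12)$. With $\sigma=|s-s^*|$ it follows that
\begin{equation}
|e_0-e_1|\ge0.9\sigma,\qquad \min(e_0,e_1)\le0.51\eta-0.45\sigma .
\label{eq:levels}
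\end{equation}

{\em Opening of the crossing.} Let $P$ project on the span of $\Omega_0$ and $\Omega_1$, each in its own sector, and let $Q=1-P$. We have $QGQ\ge\eta Q$ and $QGP=0$. Also $\tau\le g\eta$, $\|V\|\le g\eta$ and $\|VP\|\le(1+\sqrt2)\tau\le3\tau$.

The $2\times2$ matrix $P(G+V)P$ has diagonal entries $e_0$ and $e_1$. Its off-diagonal entry is $-\tau$ times the inner product of $\Omega_0$ and $\Omega_1$ regarded as vectors of $\cF_K(\cH_+)$. This entry has modulus at least $(1-50g)\tau=0.95\tau$. By (\ref{eq:levels}) the eigenvalues $\omega_\pm$ of the matrix obey
\begin{equation}
\begin{gathered}
\omega_+-\omega_-\ge\max(0.9\sigma,1.9\tau)\ge0.45\sigma+0.95\tau,\\
\omega_-\le0.51\eta-0.45\sigma .
\end{gathered}
\label{eq:omega}
\end{equation}
The lowest eigenvalue of $G+V$ is at most $\omega_-$. For any $\psi$,
\[
2|\langle Q\psi,VP\psi\rangle|\le\frac{36\tau^2}\eta\|P\psi\|^2+\frac\eta4\|Q\psi\|^2,
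\]
and so $G+V\ge P(G+V-0.04\tau)P+0.74\eta\,Q$. By the min--max principle the second eigenvalue of $G+V$ is at least $\min(\omega_+-0.04\tau,\,0.74\eta)$. Together with (\ref{eq:omega}) this gives
\[
\Delta(s)\ge0.45\sigma+\min(0.9\tau,\,0.23\eta)=0.45\sigma+0.9\tau .
\]
Since $\tau\ge0.24\,g\sqrt{p/K}$, the bound (\ref{eq:gap}) follows.
\end{proof}

\section{Running Time for Integer Costs}
\label{sec:time}

We use the adiabatic theorem of Jansen, Ruskai and Seiler~\cite[Theorem~3]{JRS}. Let $H(t)$ be twice continuously differentiable, with a simple lowest eigenvalue, gap $\Delta(t)$ and ground state $\phi(t)$. Then the solution of the Schr\"odinger equation started at $\phi(0)$ is, at time $t$, within trace distance
\begin{equation}
\frac{\|\dot H(0)\|}{\Delta(0)^2}+\frac{\|\dot H(t)\|}{\Delta(t)^2}+\int_0^t\left(\frac{\|\ddot H\|}{\Delta^2}+7\frac{\|\dot H\|^2}{\Delta^3}\right){\rm d}t'
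\label{eq:JRS}
\end{equation}
of $\phi(t)$. We always choose the phase of $\phi$ so that $\langle\phi,\dot\phi\rangle=0$. Then $\|\dot\phi\|\le\|\dot H\|/\Delta$.

The ground state of $H_{\rm in}$ in $\cF$ does not depend on $h$. It is reached from the vacuum by switching on the term $-gX$ linearly. The gap stays above $\frac14-2g$ along the way, so error $\epsilon$ takes time $C/\epsilon$. After that we use a schedule of the Roland--Cerf form,
\begin{equation}
\dot s=\nu\rho(s)^2,\qquad \rho(s)=\sqrt{(s-\tfrac12)^2+\eta^2},
\label{eq:schedule}
\end{equation}
with $\nu$ chosen so that $s$ goes from $0$ to $1$ in time $T$. It depends only on $\eta$ and $T$.

\begin{theorem}
\label{th:time}
Assume {\rm (A)} and put $\Gamma=K\|h\|+1$. Evolve the ground state of $H_{\rm in}$ in $\cF$ under (\ref{eq:H}) and (\ref{eq:schedule}). At all times, both the trace distance from the instantaneous ground state $\phi\in\cF$ and the ratio $\|\dot\phi\|/\Delta$ are at most
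\begin{equation}
C\,K\Gamma^2\log(1/p)\,\frac{\eta}{p\,T}.
\label{eq:error}
\end{equation}
\end{theorem}

\begin{proof}
The evolution stays in $\cF$, where $\|{\rm d}H/{\rm d}s\|\le\Gamma$. From $\nu T=\int_0^1\rho^{-2}{\rm d}s$ we get $\nu\le\pi/(\eta T)$. Since $\rho\le|s-s^*|+2\eta$ and $p\le\eta^2$, Theorem~\ref{th:gap} gives $\rho\le C\eta\sqrt{K/p}\,\Delta$. Therefore
\[
\dot s/\Delta^2\le R:=CK\eta/(pT),
\]
and $\|\dot\phi\|/\Delta\le\Gamma R$. Moreover $|\ddot s|\le2\dot s^2/\rho$. Hence (\ref{eq:JRS}) is at most
\[
2\Gamma R+\int_0^1\left(\frac{2\Gamma R}{\rho}+\frac{7\Gamma^2R}{\Delta}\right){\rm d}s\le C\Gamma^2R\log(K/p),
\]
where we used (\ref{eq:gap}) once more. Finally, $K\le1/p$.
\end{proof}

For $\eta$ of order $\sqrt p$ the time is $p^{-1/2}$, up to a polynomial in $\|h\|$ and $\log(1/p)$. What remains to be guessed is the minimum value and the order of magnitude of $p$. For integer costs there are few possibilities, and we can try them all.

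\begin{corollary}
\label{cor:integer}
For every $n$ and $m$ there is a list of $\mathcal O(n(m+1))$ triples $(f_0,\eta,T)$ with the following property. Let $f:\{0,1\}^n\to\{0,\ldots,m\}$ have $d$ minimizers. Draw a fixed number of random strings. Then, for each triple in turn, run (\ref{eq:H}) with $h=h_f-f_0$ and uniform $v$, and measure the registers. With probability at least $2/3$, the best string seen within total time
\begin{equation}
\sqrt{N/d}\;\poly(n,m)
\end{equation}
is a minimizer. In every run $H_{\rm fin}$ is diagonal, $H_{\rm in}$ is independent of $f$ with nonpositive off-diagonal entries, and both have norm $\poly(n,m)$.
\end{corollary}

\begin{proof}
Here $p=d/N$. If $p>g^2$, then $2/g^2$ random strings suffice. Let $p\le g^2$. At stage $i=0,1,\ldots$ take $\eta=2^{-i}g$ and every $f_0\in\{0,\ldots,m\}$. Choose $T=\poly(n,m)/\eta$ so that (\ref{eq:error}) is at most $1/6$ whenever $p\ge\eta^2/4$, and prepare the initial state with error $1/6$. The last stage is the first one with $\eta^2<1/N$. Some stage has $\eta^2/4<p\le\eta^2$, and its run with $f_0=\min f$ satisfies (A) with $E=0$. By Theorems~\ref{th:gap} and~\ref{th:time} this run yields a minimizer with probability at least $2/3$. The times up to that stage are bounded by a geometric series with sum $\poly(n,m)/\sqrt p$.
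\end{proof}

Runs with a wrong guess need not be adiabatic. They do no harm, because all strings found are compared classically.

\section{Running Time for Local Hamiltonians}
\label{sec:local}

The operator $\kb{v}{\emptyset}$ acts on a whole register. To make it local we release the bits one at a time with a Feynman--Kitaev clock, see~\cite{Aharonov}. This changes the excited spectrum and the inverse moments in a complicated way, but Theorem~\ref{th:gap} does not depend on them.

Let $\pi_l$ project qubit $l$ on $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. Let $\cH$ consist of the vectors $\varphi=\sum_{i=0}^n|i\rangle\otimes\varphi_i$, where $\varphi_i$ is a vector on $n$ qubits with $\pi_l\varphi_i=\varphi_i$ for all $l>i$. Put $v=|0\rangle\otimes|+\rangle^{\otimes n}$ and define $h$ by
\begin{multline}
\frac{h}{(n+1)^2}=\kb{n}{n}\otimes(h_f-f_0)\\
+\sum_{i=1}^n\Bigl(\kb{i-1}{i-1}+\bigl(\kb{i}{i}-\kb{i}{i-1}-\kb{i-1}{i}\bigr)\otimes\pi_i\Bigr).
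\label{eq:hloc}
\end{multline}
Every term maps $\cH$ into itself.

\begin{lemma}
\label{lem:clock}
Let $f$ be integer valued with $d$ minimizers, and let $f_0=\min f$. Then the lowest eigenvalue of $h$ is $0$, all other eigenvalues are at least $1$, and the weight $p$ of $v$ on $\ker h$ satisfies
\begin{equation}
\frac{d}{(n+1)N}\le p\le\frac dN .
\label{eq:ploc}
\end{equation}
Measuring any unit vector of $\ker h$ gives a minimizer with probability at least $1/(n+1)$.
\end{lemma}

\begin{proof}
Let $P_0$ project on the span of the minimizers. Put $r_i=\varphi_{i-1}-\pi_i\varphi_i$ for $1\le i\le n$ and $r_{n+1}=(1-P_0)\varphi_n$. Then
\begin{equation}
\frac{\langle\varphi,h\varphi\rangle}{(n+1)^2}=\sum_{i=1}^n\|r_i\|^2+\langle\varphi_n,(h_f-f_0)\varphi_n\rangle\ge\sum_{i=1}^{n+1}\|r_i\|^2 .
\end{equation}
So $\varphi\in\ker h$ exactly when $\varphi_n=P_0\varphi_n$ and $\varphi_i=\pi_{i+1}\cdots\pi_n\varphi_n$ for all $i$. For such a vector
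\[
\|\varphi_n\|^2\le\|\varphi\|^2\le(n+1)\|\varphi_n\|^2,\qquad\langle v,\varphi\rangle=N^{-1/2}\sum_x\varphi_n(x).
\]
The last claim follows. So does (\ref{eq:ploc}), since $p$ is the maximum of $|\langle v,\varphi\rangle|^2/\|\varphi\|^2$ over the kernel.

For an arbitrary $\varphi$, let $\tilde\varphi$ be the kernel vector with $\tilde\varphi_n=P_0\varphi_n$. Downward induction gives $\|\varphi_i-\tilde\varphi_i\|\le\sum_{l>i}\|r_l\|$. By the Cauchy--Schwarz inequality,
\[
\|\varphi-\tilde\varphi\|^2\le(n+1)^2\sum_l\|r_l\|^2\le\langle\varphi,h\varphi\rangle .
\]
Hence the nonzero eigenvalues are at least $1$.
\end{proof}

\begin{theorem}
\label{th:local}
Let $f:\{0,1\}^n\to\mathbb Z$ be a sum of $\poly(n)$ terms, each bounded by $\poly(n)$ and depending on at most $k$ bits. If $f$ has $d$ minimizers, one of them is found with probability at least $2/3$ within total time $\sqrt{N/d}\,\poly(n)$ by a fixed list of $\poly(n)$ adiabatic runs. Each run starts from a product state of $\mathcal O(n^2)$ qubits and uses a $\max(4,k+1)$-local Hamiltonian of norm $\poly(n)$. The schedules and all terms other than the copies of $\kb{n}{n}\otimes h_f$ are independent of $f$.
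\end{theorem}

\begin{proof}
Give each register $n$ data qubits and a clock with positions $\emptyset,0,\ldots,n$. Add one counter with positions $0,\ldots,K$. Encode the clocks and the counter with one qubit per position. Then $\kb{i}{i}$ acts on one qubit, and $\kb{i}{i'}$ raises one qubit and lowers another. Call a state legal if
\begin{enumerate}
\item in each clock and in the counter exactly one qubit is on,
\item the counter shows the number of clocks that are not at $\emptyset$,
\item data qubit $l$ of a register is in $|+\rangle$ whenever its clock is at $\emptyset$ or at some $i<l$.
\end{enumerate}
The legal states form a copy of $\cR^{\otimes K}$, on which
\begin{equation}
a^\dagger(v)=\sum_{j=1}^K\sum_{l=0}^{K-1}\frac1{\sqrt{K-l}}\,\kb{0}{\emptyset}_{{\rm clock}\,j}\otimes\kb{l+1}{l}_{\rm counter}.
\end{equation}
This operator is 4-local. The operators $Z$ and $\Pi$ are 1-local on the counter, and (\ref{eq:hloc}) is $\max(3,k+1)$-local. The resulting $H(s)$ preserves the legal subspace and hence also its complement.

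Conditions (1) and (2) are linear equations with integer coefficients in the occupations of the qubits. Add the squares of their residuals and, for each instance of (3), the occupation of the clock qubit times $1-\pi_l$. These operators commute and have nonnegative integer spectra. Their sum is 2-local, vanishes on the legal subspace and is at least $1$ on the complement. Add it to the Hamiltonian with a fixed polynomial weight exceeding $2\max_s\|H(s)\|$. The evolution is unchanged. By Lemma~\ref{lem:fock}, the state followed in a run satisfying (A) is now a ground state on the space of all qubits.

Now repeat the proof of Corollary~\ref{cor:integer} with Lemma~\ref{lem:clock}. There are $\poly(n)$ possible values $f_0$, and the stages continue until $\eta^2<1/((n+1)N)$. If $p>g^2$, then $d/N>g^2$ and random strings suffice. Otherwise allow each run a total error $1/(2n+2)$. The run with the correct guesses then gives a minimizer with probability at least $1/(2n+2)$, so it is enough to repeat every run $4n+4$ times.
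\end{proof}

In particular, every 3-SAT formula is solved in time $2^{n/2}\poly(n)$ by 4-local adiabatic evolution. Unlike in Corollary~\ref{cor:integer}, the final Hamiltonian is not diagonal, and off-diagonal entries of both signs occur.

\section{General Real Costs}
\label{sec:real}

Assumption (A) puts no condition on the distribution of the excited levels, but it needs the lowest level to precision $\eta$. We now show that no other driver avoids this. For $0<\delta\le\frac12$, let $\mathcal C_\delta$ be the class of functions $f:\{0,1\}^n\to[0,2]$ with $f(w)\le\delta$ at one string $w$ and $f\ge1$ elsewhere.

A {\em run} consists of a finite dimensional Hilbert space, a unit vector $\psi$ and Hamiltonians
\begin{equation}
H^f(t)=D(t)+\sum_xf(x)V_x(t),\qquad0\le t\le T.
\label{eq:run}
\end{equation}
The space, the vector $\psi$ and the continuous Hermitian operators $D,V_x$ do not depend on $f$. We assume that there are numbers $K,\Lambda\ge1$ and orthogonal projectors $P_x$ with
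\begin{equation}
V_x=P_xV_xP_x,\qquad\sum_xP_x\le K,\qquad\|H^f(t)\|\le\Lambda\quad\text{whenever }0\le f\le2.
\end{equation}
This allows arbitrary drivers and ancillas. It also allows $K$ copies of $h_f$, each multiplied by a Hermitian operator on the rest of the system, with eigenvalues of either sign. In that case $P_x$ projects on the configurations in which some register holds $x$.

Call the run {\em adiabatic on $f$} if the lowest eigenvalue of $H^f(t)$ is simple for all $t$, with gap $\Delta(t)$, and has a continuous, piecewise $C^1$ unit eigenvector $\phi(t)$ with
\begin{equation}
\phi(0)=\psi,\qquad\|\dot\phi(t)\|\le\Delta(t).
\label{eq:adiab}
\end{equation}
The inequality is weaker than the usual condition $\|\dot H\|\le\Delta^2$. The next Theorem says that a short adiabatic run ends near the same state for most instances.

\begin{theorem}
\label{th:lower}
Let $w\in\{0,1\}^n$ and $\theta\in[1-\delta,1]$ be independent and uniform. Put $f(w)=1-\theta$ and $f=1$ elsewhere. For every run and every $0<\epsilon\le\frac12$ there is a unit vector $\chi$, independent of $f$, such that
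\begin{multline}
\mathbb P\bigl(\text{the run is adiabatic on $f$ and }|\langle\chi,\phi(T)\rangle|^2<1-\epsilon^2\bigr)\\
\le\frac{CK\Lambda n}{\epsilon^3}\,\frac{T}{\sqrt N+\delta N}.
\label{eq:lower}
\end{multline}
\end{theorem}

The average over $w$ follows Farhi and Gutmann~\cite{FG}. The term $\delta N$ comes from the average over $\theta$, which is in the spirit of spectral averaging for rank one perturbations~\cite{SW}.

\begin{proof}
Let $E_*(t)$ be the lowest eigenvalue of the Hamiltonian $H^1(t)$ of the constant function $1$, and put $W=H^1-E_*$. Then $0\le W\le2\Lambda$ and $\|V_w\|\le2\Lambda$. The run need not be adiabatic on the constant function, so as a reference we use evolution in imaginary time,
\begin{equation}
\dot\chi=-\kappa(W-\ell)\chi,\qquad\ell=\langle\chi,W\chi\rangle\ge0,\qquad\chi(0)=\psi,\qquad\kappa=8/\epsilon.
\label{eq:chi}
\end{equation}
That is, $\chi(t)$ is the normalized solution of the linear equation with generator $-\kappa W(t)$. The vector in the Theorem is $\chi(T)$.

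{\em Dependence on $\theta$.} Fix $t$ and a unit vector $\zeta\in\ker W$. The number $q=\|P_w\chi\|^2+\|P_w\zeta\|^2\le2$ does not depend on $\theta$, and its mean over $w$ is at most $2K/N$. Write the lowest eigenvalue of $H^1-\theta V_w$ as $E_*-e(\theta)$. The function $e$ is convex and $e(0)=0$, so $y=e/\theta$ is nondecreasing. Testing $W+e-\theta V_w\ge0$ on $\zeta$, and using $|e|\le\theta\|V_w\|$, we get
\begin{equation}
y\ge-2\Lambda q,\qquad|y|\le2\Lambda,\qquad\tilde e:=e+2\Lambda q\ge\tfrac12(y+2\Lambda q)\ge0 .
\label{eq:y}
\end{equation}
Suppose the run is adiabatic on $f$. Then $(W+e)\phi=\theta V_w\phi$ and $e'=\langle\phi,V_w\phi\rangle$, where the prime denotes ${\rm d}/{\rm d}\theta$. Hence $\langle\phi,W\phi\rangle=\theta e'-e=\theta^2y'$. Since $W^2\le2\Lambda W$,
\begin{equation}
r:=\|\theta V_w\phi\|\le|e|+\sqrt{2\Lambda y'} .
\label{eq:r}
\end{equation}

{\em Loss of overlap.} Put $F=|\langle\chi,\phi\rangle|$ and suppose that at time $t$
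\begin{equation}
\epsilon^2/4\le1-F^2\le\epsilon^2 .
\label{eq:band}
\end{equation}
Then $F\ge\frac34$. We may assume $\langle\phi,\dot\phi\rangle=0$, since this choice of phase does not increase $\|\dot\phi\|$. After multiplying $\phi$ by a constant we also have $\langle\chi,\phi\rangle=F$ at time $t$. The definition of the gap gives
\[
\Delta(1-F^2)\le\langle\chi,(W+e-\theta V_w)\chi\rangle\le\ell+\tilde e .
\]
By (\ref{eq:adiab}) and (\ref{eq:band}),
\[
|\langle\chi,\dot\phi\rangle|\le\Delta\sqrt{1-F^2}\le\frac\kappa4(\ell+\tilde e).
\]
On the other hand, (\ref{eq:chi}) and the eigenvalue equation give
\[
\frac1\kappa\operatorname{Re}\langle\dot\chi,\phi\rangle=(\ell+e)F-\operatorname{Re}\langle P_w\chi,\theta V_w\phi\rangle\ge\frac34(\ell+\tilde e)-2\Lambda q-\sqrt q\,r .
\]
Combining the last two estimates,
\begin{equation}
-\dot F/\kappa\le\sqrt q\,r-\tfrac12\tilde e+2\Lambda q .
\label{eq:rate}
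\end{equation}

{\em Averaging.} Since $r\le2\Lambda$, the right side of (\ref{eq:rate}) is at most $5\Lambda\sqrt q$, whose mean is at most $C\Lambda\sqrt{K/N}$. For a second bound put $U=y+2\Lambda q+\Lambda/N$. By (\ref{eq:y}) we have $\Lambda/N\le U\le7\Lambda$ and $U\le2\tilde e+\Lambda/N$. From (\ref{eq:r}), the bound $|e|\le2\Lambda$ and the inequality $\sqrt{ab}\le a/8+2b$, we obtain
\[
\sqrt q\,r\le\frac{|e|}8+4\Lambda q+\frac U8+4\Lambda q\frac{y'}U .
\]
As $|e|\le\tilde e+2\Lambda q$, the terms containing $\tilde e$ are absorbed by $-\frac12\tilde e$ in (\ref{eq:rate}). Thus
\begin{equation}
-\dot F/\kappa\le7\Lambda q+\frac\Lambda N+4\Lambda q\frac{y'}U .
\label{eq:rate2}
\end{equation}
The right side is defined and nonnegative for almost every $\theta$, whether or not the run is adiabatic there. The function $U$ is nondecreasing in $\theta$ with $U'=y'$, so $\int_{1-\delta}^1(y'/U)\,{\rm d}\theta\le\log(7N)$. The mean of the right side of (\ref{eq:rate2}) is therefore at most $CK\Lambda n/(\delta N)$.

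Let $J(t)=\max(-\dot F,0)$ if the run is adiabatic on $f$ and (\ref{eq:band}) holds, and let $J(t)=0$ otherwise. The better of our two bounds gives
\[
\mathbb E\,J(t)\le\frac{C\kappa K\Lambda n}{\sqrt N+\delta N}
\]
for every $t$. On the event in (\ref{eq:lower}), $F$ starts at $1$ and crosses the whole interval (\ref{eq:band}), whose length is at least $3\epsilon^2/8$. Hence $\int_0^TJ\,{\rm d}t\ge3\epsilon^2/8$ on this event, and Markov's inequality gives (\ref{eq:lower}).
\end{proof}

The Theorem also covers adaptive use of the device. Let an {\em adiabatic algorithm} be a classical randomized procedure that evaluates $f$, chooses runs with given $K$ and $\Lambda$, and measures the states they return. Its only guarantee is that a run which is adiabatic on $f$ returns a state within trace distance $\epsilon$ of $\phi(T)$. It must succeed with probability at least $2/3$ for every device that meets this guarantee. Its cost is the worst-case total duration of the runs plus the number of evaluations.

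\begin{corollary}
\label{cor:tight}
Let $0<\epsilon\le\frac13$. Every adiabatic algorithm that finds the minimizer of each $f\in\mathcal C_\delta$ has cost at least
\begin{equation}
\frac{c\,\epsilon^3}{K\Lambda n}\,\bigl(\sqrt N+\delta N\bigr).
\end{equation}
Conversely, cost $(\sqrt N+\delta N)\poly(n)$ is achieved with $K,\Lambda=\mathcal O(n)$.
\end{corollary}

\begin{proof}
Let the cost be $S$, and draw $f$ as in Theorem~\ref{th:lower}. Consider a fictitious execution in which every evaluation returns $1$ and every run returns its vector $\chi$. Stop it before its cost exceeds $S$. It is independent of $f$, so it outputs $w$ with probability at most $1/N$.

Now take the device that returns $\chi$ whenever the guarantee permits, and $\phi(T)$ otherwise. The real execution can be coupled to the fictitious one until $w$ is evaluated or the event in (\ref{eq:lower}) occurs for some run. A union bound, conditional on the fictitious execution, gives
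\[
\frac23\le\frac1N+\frac SN+\frac{CK\Lambda n}{\epsilon^3}\,\frac S{\sqrt N+\delta N},
\]
which is the lower bound.

For the converse put $\eta=\max(\delta,N^{-1/2})$. If $\eta>g$, evaluate $f$ everywhere, at cost $N<\eta N/g$. Otherwise $h=h_f$ and the uniform $v$ satisfy (A) with $p=1/N$. The minimizer is unique, so $\cF=\cF_K(\cH)$ does not depend on $f$. The initial switching followed by (\ref{eq:H}) is thus a run of the form (\ref{eq:run}) on $\cF$, starting from the vacuum. By Theorem~\ref{th:time} it is adiabatic on all of $\mathcal C_\delta$ for some $T=\eta N\poly(n)$, and its final ground state contains $w$.
\end{proof}

Without condition (\ref{eq:adiab}), Hamiltonians of the form (\ref{eq:run}) with $K=1$ and bounded $\Lambda$ solve $\mathcal C_{1/2}$ in time $\sqrt N\poly(n)$. They generate the controlled evolutions ${\rm e}^{\pm{\rm i}h_f}$ and all gates independent of $f$, so one can mark $w$ by phase estimation and apply amplitude amplification~\cite{BHMT}. On this class, following the ground state therefore costs the entire quadratic speedup.

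\end{document}
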